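# Learning Hidden Orders: Identifiability of Mutual Hazard Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual Hazard Networks (MHNs) are a standard model for the order in which irreversible events, such as tumor mutations, accumulate. They are fit to cross-sectional data, which record the events that have occurred but neither their order nor the time of observation. Whether such data determine the network has been an open question, and examples with two events suggested that they do not. We treat each observation as the unordered top of a contextual repeated selection ranking and prove that, for every $n\ge6$, almost every MHN on $n$ events is globally identifiable. Genotypes with at most four events suffice, and no sparsity or acyclicity is assumed. Almost no network is identifiable for $n=2,3,4$, while for $n=5$ we prove identifiability up to finitely many candidates. We also establish generic identifiability of the pairwise HyperTraPS model for $n\ge6$. Finally, under an explicit gap condition, we learn sparse MHNs with cycles and inhibition from polynomially many samples in polynomial time.

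## 1 Introduction

Tumors acquire mutations one at a time, and each mutation can make the others more or less likely. The order matters for prognosis and treatment, but a tumor is usually sequenced only once. Progression models therefore try to infer ordered interactions from unordered sets. The same problem arises for drug resistance and for the onset of symptoms [5].

The Mutual Hazard Network of Schill et al. [13] assigns each event a base rate and each ordered pair of events a multiplicative effect. Effects may promote or inhibit, and they may form cycles. Fitted networks are read causally and are used to reason about interventions [6]. This use presupposes that different networks produce different data.

Gotovos et al. [7] asked whether cross-sectional data contain enough information to infer the ordered interactions. They exhibited a curve of indistinguishable networks on two events and described the learning task as generally underspecified. As a remedy, they showed that $m$ additional independent events reveal the observation time as $m\to\infty$. To our knowledge, identifiability of the unrestricted model has not been decided for any $n\ge5$, and no estimator has a recovery guarantee.

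Our starting point comes from the ranking literature. Seshadri, Ragain and Ugander [16] introduced the *contextual repeated selection* (CRS) model, in which a ranking is a sequence of context-dependent choices. Their analysis shows that the first two choices already determine every parameter. An MHN is a CRS model with one extra item that means "stop", and a genotype is the set of items ranked above that item. The first two choices are now hidden, but their probabilities remain the right coordinates. In these coordinates the loss of order takes a simple algebraic form, and slightly larger sets can undo it.

We show that underspecification is generic only in very small networks. From six events on, almost every network is the only one consistent with its genotype distribution (Theorem 2). The analogous statement holds for the pairwise HyperTraPS model [9, 10] (Theorem 1). For sparse networks we give an explicit estimator with polynomial tail and expected risk bounds (Theorem 3). The same estimator learns dense networks when two independent events are available.

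**Other related work.** Recovery is understood for more restrictive accumulation models, including oncogenetic trees [4] and conjunctive Bayesian networks [3]; see [11] for recent work on trees. These models exclude cycles. A recent algebraic study [1] treats hypercubic transition models by Gröbner bases, with examples on three and four features. Schill et al. [14] let events affect the rate of observation and point out an ambiguity that this creates. We show that it is generically the only one. Identifiability of the choice model underlying CRS is known when the choices are observed [15].

Generic identifiability is the usual standard for latent variable models [2]. Our proof deduces global uniqueness from local uniqueness after deleting any one event. This resembles Tanigawa's theorem that vertex-redundant rigidity implies global rigidity [17], although we do not use that result.

## 2 Genotypes from choices

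Let $[n]=\{1,\dots,n\}$ index the events. We write $S+i$ and $S-i$ for adding and removing an element.

**Networks.** An MHN has base rates $a_i=e^{\theta_{ii}}$ and effects $b_{ij}=e^{\theta_{ij}}$ of event $j$ on event $i\ne j$. *Column $j$* is the tuple $(b_{ij})_{i\neq j}$. A continuous-time Markov chain starts at $\emptyset$ and moves from $S$ to $S+i$ at rate
$$q_i(S)=a_i\prod_{j\in S}b_{ij}.$$
We observe its state, the *genotype*, at an independent $\mathrm{Exp}(1)$ time. With $D(S)=1+\sum_{i\notin S}q_i(S)$, the genotype distribution $p$ is the unique solution of
$$D(S)\,p(S)=\mathbf 1[S=\emptyset]+\sum_{i\in S}q_i(S-i)\,p(S-i).\tag{1}$$
For small sets we use subscripts, as in $p_\emptyset$, $p_j$ and $D_{jk}$.

**Repeated selection.** The CRS model builds a ranking from the top. From the remaining set $R$ it chooses $x$ with probability proportional to $\exp(\sum_{z\in R-x}u_{xz})$. Take the universe $\{0\}\cup[n]$ and set
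$$u_{ij}=-\theta_{ij},\qquad u_{i0}=\sum_{j=1}^n\theta_{ij},\qquad u_{0j}=0 .$$
Once $S\subseteq[n]$ has been selected, item $i$ has weight $q_i(S)$ and item $0$ has weight $1$. The set ranked above $0$ therefore has distribution $p$. The representation of observation as a competing event also appears in [7, 14].

One property of repeated selection drives our analysis. An item's column acts only after that item has been chosen, so
$$p(S)\text{ depends only on }a\text{ and the columns }j\in S.\tag{2}$$

**The unstopped model.** Without item $0$, repeated selection with weights $q_i(S)$ ranks all of $[n]$. This is the pairwise HyperTraPS model. Its cross-sectional likelihood is built from $\pi(S)$, the probability that the first $|S|$ items form the set $S$.

Rescaling $a$ or any column leaves the ranking distribution unchanged. We therefore use the coordinates
$$\phi_{jk}=\mathbb P(\text{the ranking begins with }j,k),$$
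which range over all positive arrays with sum one. The choice $a_i=\pi_i$, $b_{ij}=\phi_{ji}/\pi_i$ recovers the ranking distribution from $\phi$.

**Generic parameters.** We call $(a,b)$ *generic* if its $n^2$ coordinates are algebraically independent over $\mathbb Q$. We call $\phi$ generic if all but one of its entries are algebraically independent. Lebesgue-almost every parameter is generic. Competing parameters are always arbitrary.

## 3 Identifiability guarantees

We begin with the unstopped model, where the argument is shortest. Proofs are deferred to the appendices.

**HyperTraPS.** Sets of size one reveal the row sums of $\phi$, and sets of size two reveal $\phi_{jk}+\phi_{kj}$. A small circulation around a triangle changes neither, so these sets never suffice when $n\ge3$. One more level is enough.

**Theorem 1.** *Let $n\ge6$ and let $\phi$ be generic. If $\phi'$ gives the same probabilities $\pi(S)$ for all $|S|\le3$, then $\phi'=\phi$.*

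**Mutual Hazard Networks.** The stopping item adds a difficulty: even the first choice is hidden, so the base rates cannot be read from the data. Our main result is the following.

**Theorem 2.** *Let $(a,b)$ be a generic MHN on $n$ events.*

1. *If $n\in\{2,3,4\}$, a continuum of MHNs has the same genotype distribution.*
2. *If $n\ge5$, only finitely many MHNs have the same probabilities $p(S)$ for $|S|\le3$.*
3. *If $n\ge6$, no other MHN has the same probabilities $p(S)$ for $|S|\le4$.*

Part 1 is a dimension count and explains the example in [7]. Part 2 is a rank calculation. A rank calculation alone cannot exclude a distant second solution, such as a network with some arrows reversed. Part 3 excludes all of them. The exceptional set in part 3 is semialgebraic and null, so it lies in an algebraic hypersurface.

The passage from local to global uniqueness uses (2). We show that the genotypes missing event $k$ locally determine every parameter on which they depend. Applying this for all $k$ forces each column of a competing network to be algebraic over the base rates and the *same* column of the true network. The equations for the first two choices then force the networks to agree.

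Theorem 2 also covers the model of [14], in which observation occurs at rate $\prod_{j\in S}\Omega_j$. Dividing all weights at $S$ by this rate changes no choice probability and gives an MHN with effects $b_{ij}/\Omega_j$. For $n\ge6$, the data therefore generically determine exactly the $a_i$ and the ratios $b_{ij}/\Omega_j$.

Identifiability also gives the parametric rate for maximum likelihood.

**Corollary 1.** *Let $n\ge6$ and let $\theta^\star\in\Theta_B=\{\|\theta\|_\infty\le B\}$ be a generic network. Then*
$$\lambda:=\inf_{\theta\in\Theta_B\setminus\{\theta^\star\}}\frac{\|p_\theta-p_{\theta^\star}\|_1^2}{\|\theta-\theta^\star\|_2^2}>0,$$
*and the MLE over $\Theta_B$ from $\ell$ independent genotypes satisfies $\mathbb E\|\hat\theta_{\rm MLE}-\theta^\star\|_2^2\le 2^{n+3}/(\lambda\ell)$.*

The constant here is not explicit, and the MLE is not known to be efficiently computable. We next address both issues for sparse networks.

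## 4 Convergence guarantees for sparse networks

Call distinct events $i,j$ *related* if $b_{ij}\ne1$, if $b_{ji}\ne1$, or if some third event $h$ has $b_{hi}\neq1$ and $b_{hj}\ne1$. Let $d$ be the largest number of events related to a single event. If all in-degrees and out-degrees are at most $\Delta$, then $d\le\Delta^2+\Delta$.

Our bounds depend on the network through a gap $\kappa$. Define
$$s_j=D_j-D_\emptyset,\qquad g_{ij}=b_{ij}(D_i-D_{ij})+b_{ji}(D_j-D_{ij}),$$
$$\kappa=\min_{i\ne j}\ \min\{|s_i|,\ |s_i-s_j|,\ |g_{ij}|\}.$$
The shift $s_j$ is the change in the total rate when $j$ is chosen first.

**The estimator.** Evaluate the following steps with empirical frequencies in place of $p$, giving any undefined expression the value $0$.

1. Put $D_\emptyset=1/p_\emptyset$ and $H_{jk}=p_{jk}/(p_\emptyset p_{jk}-p_jp_k)$. Estimate $D_j$ by the median of $(H_{jk}+H_{jh}-H_{kh})/2$ over ordered pairs of distinct $k,h\neq j$. Put $a_j=D_jp_j/p_\emptyset$ and $s_j=D_j-D_\emptyset$.
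2. For each pair $i,j$ and each $k\notin\{i,j\}$, put
$$y_k=\Big(p_{ij}-\frac{s_k}{a_k}p_{ijk}\Big)\frac{(D_\emptyset+s_k)(D_i+s_k)(D_j+s_k)}{a_ia_j}.$$
Also put $s_0=0$ and $y_0=p_{ij}D_\emptyset D_iD_j/(a_ia_j)$. For each ordered pair of distinct $k,h\notin\{i,j\}$, solve
$$(D_i+s_r)X_1+(D_j+s_r)X_2-y_rX_3=s_ry_r,\qquad r\in\{0,k,h\}.\tag{3}$$
Estimate $b_{ij}$ by the median of the resulting values of $X_1$.
3. Clip the estimates of $a$ and $b$ to $[e^{-B},e^B]$ and take logarithms to obtain $\hat\theta$.

This takes $O(n\ell+n^4)$ arithmetic operations and does not require knowledge of the graph.

**Theorem 3.** *Let $\theta^\star\in\Theta_B$ have $\kappa>0$ and $n\ge7d+4$, and set $M=ne^B/\min\{\kappa,1\}$. There is an absolute constant $C$ such that, for $\ell$ independent genotypes and all $t\ge1$,*
$$\mathbb P\Big[\|\hat\theta-\theta^\star\|_2^2> M^C\,\frac t\ell\Big]\le e^{-t},\qquad \mathbb E\|\hat\theta-\theta^\star\|_2^2\le\frac{M^C}{\ell}.$$
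*The same bounds hold for $n\ge3$ and any $d$ if two designated events are related to no other event and are used in place of the medians.*

*Moreover, fix any effects with $|\log b_{ij}|\le B$, and draw the base rates independently with densities at most $f$. Then $\mathbb P[\kappa\le x]\le2n^2fe^{2B}x$.*

Thus, for fixed $B$, every interaction matrix of degree at most a small multiple of $\sqrt n$ is learnable in polynomial time once the base rates are perturbed at an inverse-polynomial scale. The effects themselves need not be generic.

The idea that independent events act as a clock is due to Gotovos et al. [7], who use many of them to estimate the time of each sample. Our estimator never estimates a time. Each unrelated event supplies one more exact linear equation for the first two choices, which is why two are enough. The exponent $C$ is large, and we make no claim about performance at current cohort sizes.

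## 5 Limits of identifiability

Two qualifications in these results are necessary.

**Proposition 1.**

1. *For every $n\ge3$ there are two different MHNs with $d=2$ whose states have the same distribution at every time.*
2. *Suppose the density of the observation time is unrestricted. For generic $\theta$, every $\theta'$ near $\theta$ reproduces $p_\theta$ under some positive density.*

By part 1, neither genericity in Theorem 2 nor the gap in Theorem 3 can simply be dropped, even when times are recorded. By part 2, some assumption on the observation time is indispensable.

## 6 Conclusion

Cross-sectional data determine almost every Mutual Hazard Network on six or more events, and sparse networks with a gap can be learned efficiently. Both results come from viewing a genotype as the unordered top of a ranking and studying its first few choices. One size remains partly unresolved: for $n=5$ we prove that there are finitely many solutions, but not that there is only one.

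## Broader impact

These results support interpreting fitted interactions when the model is correct. They do not cover measurement error, unrecorded events or mixed patient populations, and they do not validate any clinical conclusion.

## A Main proofs

The lemmas used here are stated and proved in Appendix B. For a tuple $x$ of numbers, let $\mathrm{cl}(x)$ be the algebraic closure of $\mathbb Q(x)$ in $\mathbb C$. We use two standard facts [12, Ch. VIII].

- **(F1)** If a rational map $f$ over $\mathbb Q$ in $N$ variables has Jacobian rank $N$ at some point, then it has rank $N$ at every algebraically independent point $x$. At such a point $\mathbb Q(f(x))$ has transcendence degree $N$.
- **(F2)** If $F$ is algebraically closed and the subfields $F_1,F_2\subset\mathbb C$ are algebraically independent over $F$, then multiplication $F_1\otimes_FF_2\to\mathbb C$ is injective.

### A.1 Proof of Theorem 1

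Let $x=(\pi_1,\dots,\pi_{n-1})$, and let $y_j$ consist of $n-2$ of the entries $(\phi_{ji})_{i\ne j}$. These are affine coordinates for $\phi$, so they are algebraically independent. Write $F=\mathrm{cl}(x)$ and $F_j=\mathrm{cl}(x,y_j)$. Lemma 3 verifies the hypothesis of Lemma 1, so $\phi'_{jk}\in F_j$ for all $j\neq k$.

Sets of size one give $x'=x$. Sets of size two give
$$\phi'_{jk}-\phi_{jk}=\phi_{kj}-\phi'_{kj}\in F_j\cap F_k=F.$$
Hence $y'=y+c$ for a vector $c$ with entries in $F$.

Let $f$ list the probabilities $\pi(S)$ with $|S|\le3$. We have $f(x,y+c)=f(x,y)$, and $y$ is algebraically independent over $F$. Thus $f(x,Y+c)=f(x,Y)$ as rational functions of $Y$. Iterating gives $f(x,Y+rc)=f(x,Y)$ for every positive integer $r$, and therefore for an indeterminate $r$. So the derivative of $f$ in the direction $(0,c)$ vanishes.

By Lemma 3 for $k=1$ and $k=2$, together with (F1), the Jacobian of $f$ is injective at $(x,y)$. Hence $c=0$. ∎

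### A.2 Proof of Theorem 2

**Part 1.** For $n=2,3,4$ we have $n^2>2^n-1$. The Jacobian of $p$ attains its maximal rank at a generic point, so its rank is constant nearby. By the constant rank theorem, the fiber through that point has positive dimension.

**Part 2.** By Lemma 4(i) and (F1), the probabilities with $|S|\le3$ generate a field of transcendence degree $n^2$. A competitor has only $n^2$ coordinates, so they are all algebraic over that field. The set of competitors is thus countable. It is also semialgebraic, and hence finite.

**Part 3: separating the columns.** Let $(a',b')$ be a competitor, and let $y_j$ denote column $j$. By (2), Lemma 4(ii) and Lemma 1,
$$F:=\mathrm{cl}(a)=\mathrm{cl}(a'),\qquad F_j:=\mathrm{cl}(a,y_j)=\mathrm{cl}(a',y_j').$$

**The first two choices.** The ranking of $\{0\}\cup[n]$ begins with $j$ with probability $r_j=a_jp_\emptyset\in F$. It begins with $j,k$ with probability $\phi_{jk}=p_ja_kb_{kj}$. Equation (1) at $\{j\}$ reads
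$$p_j=r_j-\sum_{k\in[n]-j}\phi_{jk}.\tag{4}$$
Since $b_{kj}=\phi_{jk}/(a_kp_j)$, the field $E_j=F(y_j)$ is generated over $F$ by the $n-1$ numbers $\phi_{jk}$. Consequently all the $\phi_{jk}$ together are algebraically independent over $F$.

Define $r'_j\in F$ and $\phi'_{jk}\in F_j$ in the same way. They satisfy (4) with the same $p_j$.

Fix $j\ne k$ and put
$$W=p_jp_kD_{jk}=p_jp_k+\sum_{i\in[n]\setminus\{j,k\}}\frac{\phi_{ji}\phi_{ki}}{a_i}.$$
Define $W'$ likewise. Equation (1) at $\{j,k\}$ says that $p_{jk}/(p_jp_k)=(\phi_{jk}+\phi_{kj})/W$. The left side is the same for both networks, so
$$(\phi_{jk}+\phi_{kj})\,W'=(\phi'_{jk}+\phi'_{kj})\,W.\tag{5}$$

**Separating the entries.** By (F2), equation (5) holds in $F_j\otimes_FF_k$. Let $T$ be an indeterminate. Embed $F(T)$ in $F_j$ by $T\mapsto\phi_{jk}$ and in $F_k$ by $T\mapsto-\phi_{kj}$, and pass to the quotient ring
$$R=F_j\otimes_{F(T)}F_k.$$
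The left side of (5) vanishes in $R$.

We claim that $W$ is not a zero divisor in $R$. The ring $R_0=E_j\otimes_{F(T)}E_k$ is a localization of the polynomial ring $F(T)[\phi_{ji},\phi_{ki}:i\ne j,k]$, so it is a domain. The element $W\in R_0$ is nonzero: by (4), the coefficient of $\phi_{ji}\phi_{kh}$ is $1$ for distinct $i,h\notin\{j,k\}$. Finally, $R$ is a free $R_0$-module, with a basis obtained by tensoring bases of $F_j/E_j$ and $F_k/E_k$. This proves the claim.

It follows that
$$\phi'_{jk}\otimes1+1\otimes\phi'_{kj}=0\quad\text{in }R.\tag{6}$$
To the second factor apply an $F(T)$-linear map $F_k\to F(T)$ that sends $1$ to $1$. The result is $\phi'_{jk}\in F(\phi_{jk})$. This holds for every ordered pair $j,k$.

**Concluding.** Put $c_{jk}=\phi'_{jk}-\phi_{jk}\in F(\phi_{jk})$. By (4), $\sum_kc_{jk}=r_j'-r_j\in F$. The summands are rational functions of different independent variables, so each $c_{jk}$ lies in $F$.

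Now (6) gives $c_{jk}+c_{kj}=0$, and then (5) gives $W'=W$. That is,
$$\sum_{i\ne j,k}\frac{(\phi_{ji}+c_{ji})(\phi_{ki}+c_{ki})}{a_i'}=\sum_{i\ne j,k}\frac{\phi_{ji}\phi_{ki}}{a_i}.$$
This is a polynomial identity over $F$. The coefficient of $\phi_{ji}\phi_{ki}$ gives $a_i'=a_i$, and the coefficient of $\phi_{ji}$ gives $c_{ki}=0$. Since $i,j,k$ are arbitrary distinct events, $a'=a$ and $\phi'=\phi$. Hence $b'=b$. ∎

### A.3 Proof of Corollary 1

The Jacobian of $p$ is injective at $\theta^\star$, so the ratio defining $\lambda$ is bounded away from zero near $\theta^\star$. On the rest of $\Theta_B$ the same follows from Theorem 2 and compactness.

Let $\hat p$ be the empirical distribution and $K=\mathrm{KL}(\hat p\,\|\,p_{\theta^\star})$. The MLE has $\mathrm{KL}(\hat p\,\|\,p_{\hat\theta})\le K$, so Pinsker's inequality gives $\|p_{\hat\theta}-p_{\theta^\star}\|_1^2\le8K$. Finally, $\mathbb EK\le\mathbb E\chi^2(\hat p\,\|\,p_{\theta^\star})=(2^n-1)/\ell$. ∎

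### A.4 Proof of Theorem 3

**Most pairs are good.** In step 1, call $(k,h)$ *good* if $j,k,h$ are mutually unrelated. In step 2, call it good if neither $k$ nor $h$ is related to $i$ or $j$. In both steps the good pairs make up a fraction at least
$$\Big(1-\frac{2d}{n-3}\Big)^2\ge\frac{25}{49}>\frac12.$$
A median is therefore at least as accurate as the least accurate good pair.

**Exactness of step 1.** Equation (1) gives $p_\emptyset=1/D_\emptyset$ and $a_j=D_jp_j/p_\emptyset$. If $j,k$ are unrelated, Lemma 5 gives $D_{jk}=D_j+D_k-D_\emptyset$. Then (1) yields
$$p_\emptyset p_{jk}=p_jp_k\frac{D_j+D_k}{D_{jk}},\qquad p_\emptyset p_{jk}-p_jp_k=p_jp_k\frac{D_\emptyset}{D_{jk}}.\tag{7}$$
Hence $H_{jk}=D_j+D_k$, and every good pair returns $D_j$ on exact input.

**Exactness of step 2.** Let $(k,h)$ be good. Solving the recursion of Lemma 5 on the subsets of $\{i,j\}$, or (1) when $r=0$, gives
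$$y_r=\frac{b_{ij}(D_i+s_r)+b_{ji}(D_j+s_r)}{D_{ij}+s_r}=b_{ij}+b_{ji}+\frac{g_{ij}}{D_{ij}+s_r},\qquad r\in\{0,k,h\}.$$
The first expression shows that $(b_{ij},b_{ji},D_{ij})$ solves (3). By the second, column operations reduce the determinant of (3) to $\pm(D_i-D_j)g_{ij}$ times the determinant with rows $(1,s_r,1/(D_{ij}+s_r))$. Its absolute value is therefore
$$\frac{|s_i-s_j|\,|g_{ij}|\,|s_k|\,|s_h|\,|s_k-s_h|}{D_{ij}D_{ijk}D_{ijh}}.\tag{8}$$
This is positive, so every good pair returns $b_{ij}$.

**Stability.** For $|S|\le3$ we have $1\le D(S)\le1+ne^{4B}\le M^4$. Also $a_j\ge M^{-1}$, $\kappa\ge M^{-1}$ and $p_j=a_j/(D_\emptyset D_j)\ge M^{-9}$.

Solve (3) by Cramer's rule. The nonconstant divisors used for a good pair are then $p_\emptyset$, the base rates, the second quantity in (7), and the determinant (8). Each has absolute value at least $M^{-22}$.

Each good value is computed from the frequencies and the earlier medians by an absolutely bounded number of arithmetic operations. All its exact intermediate values are thus at most $M^{O(1)}$. As long as every computed divisor is at least half its exact size, each operation amplifies errors below $1$ by at most $M^{O(1)}$. Medians do not amplify the error.

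Write $e_0=\|\hat p-p\|_2$. By induction over the operations, there is an absolute constant $c$ such that $e_0\le M^{-c}$ implies that all estimates of $a$ and $b$ are within $M^ce_0$ of the truth. Clipping and taking logarithms costs a factor $e^B$, and passing to the Euclidean norm costs a factor $n$. If instead $e_0>M^{-c}$, clipping gives $\|\hat\theta-\theta^\star\|_2\le2Bn\le M^2$. In both cases,
$$\|\hat\theta-\theta^\star\|_2\le M^{c+2}e_0.$$

**Expected risk and tail.** We have $\mathbb Ee_0^2\le1/\ell$. Changing one sample changes $e_0$ by at most $\sqrt2/\ell$, so McDiarmid's inequality gives
$$\mathbb P\big[e_0>(1+\sqrt t)/\sqrt\ell\big]\le e^{-t}.$$
Since $(1+\sqrt t)^2\le4t$ and $M\ge2$, both bounds hold with $C=2c+6$.

**Two designated events.** If $k,h$ are related to no event, then $(k,h)$ is good in both steps for all other events. Any third event completes a good triple for estimating $D_k$ and $D_h$. All effects involving $k$ or $h$ equal $1$. The rest of the proof is unchanged.

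**Random base rates.** For fixed $b$, the gap is the smallest absolute value among $n^2$ affine functions of $a$. The coefficients of $a_i$ in $s_i$, $s_i-s_j$ and $g_{ij}$ are $-1$, $-b_{ij}$ and $b_{ij}b_{ji}$. Each has absolute value at least $e^{-2B}$. Conditionally on the other base rates, each function lies in $[-x,x]$ with probability at most $2fe^{2B}x$. A union bound completes the proof. ∎

### A.5 Proof of Proposition 1

**Part 1.** Take $a_1=a_2=a_3$ and $b_{21}=b_{32}=b_{13}\ne1$, with all other effects equal to $1$. At each time, the distribution of the state is invariant under cyclic shifts of $\{1,2,3\}$. These shifts act transitively on the subsets of $\{1,2,3\}$ of each size. The distribution is therefore also invariant under exchanging $1$ and $2$. That exchange reverses the cycle and gives a different network.

**Part 2.** Let $P_\theta(\tau)\in\mathbb R^{2^n}$ be the distribution at time $\tau$, and put
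$$G_\theta=\int_0^\infty P_\theta(\tau)P_\theta(\tau)^\top e^{-\tau}\,d\tau.$$
This is the joint distribution of two independent copies of the chain at a common exponential time. It solves a triangular system like (1), so it is rational in $(a,b)$ and continuous at positive parameters.

When $b\equiv1$ and $a_i=2^i$, the coordinates of $P_\theta$ span the $2^n$ distinct exponentials $\exp(-\tau\sum_{i\in U}a_i)$, $U\subseteq[n]$. So $G_\theta$ is invertible there, and hence at every generic point.

For $\theta'$ near $\theta$, the vector $w=G_{\theta'}^{-1}(p_\theta-p_{\theta'})$ has $\|w\|_\infty<1$. Then $\mu(\tau)=e^{-\tau}(1+w^\top P_{\theta'}(\tau))$ is positive and satisfies $\int P_{\theta'}\,\mu\,d\tau=p_\theta$. Summing the coordinates shows that $\mu$ is a density. ∎

## B Proofs of auxiliary lemmas

**Lemma 1.** *Let $(x,y_1,\dots,y_n)$, $n\ge2$, be a tuple of algebraically independent numbers divided into blocks. Let $(x',y'_1,\dots,y'_n)$ be any tuple of the same shape, and let $y_{-k}$ denote all blocks $y_j$ except $y_k$. Suppose that for each $k$ there is a rational map $f_k$ over $\mathbb Q$, with injective Jacobian at some point, such that $f_k(x,y_{-k})=f_k(x',y'_{-k})$. Then*
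$$\mathrm{cl}(x')=\mathrm{cl}(x),\qquad \mathrm{cl}(x',y_j')=\mathrm{cl}(x,y_j)\quad\text{for all }j.$$
*Moreover, $\mathrm{cl}(x,y_j)\cap\mathrm{cl}(x,y_k)=\mathrm{cl}(x)$ for $j\neq k$.*

**Proof.** For subsets $U,V$ of a finite algebraically independent set,
$$\mathrm{cl}(U)\cap\mathrm{cl}(V)=\mathrm{cl}(U\cap V).\tag{9}$$
Indeed, $U\setminus V$ is algebraically independent over the left side, which lies in $\mathrm{cl}(U)$. The left side therefore has transcendence degree at most $|U\cap V|$, and it contains the algebraically closed right side. This proves (9) and the last assertion.

Let $N_k$ be the length of $(x,y_{-k})$. By (F1), the common value of $f_k$ generates a field of transcendence degree $N_k$. That field lies in both $\mathrm{cl}(x,y_{-k})$ and $\mathrm{cl}(x',y'_{-k})$, each of transcendence degree at most $N_k$. Hence
$$\mathrm{cl}(x,y_{-k})=\mathrm{cl}(x',y'_{-k}).$$
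Taking $k=1,2$ shows that the two full tuples have the same closure, so the primed tuple is also algebraically independent. Now use (9) to intersect these fields, first over all $k\ne j$ and then over all $k$. ∎

The next lemma is a small case of Gottlieb's theorem on inclusion matrices [8].

**Lemma 2.** *Let $J$ have at least five elements, and assign a number $e_{ij}$ to each unordered pair in $J$. If $e(U):=\sum_{\{i,j\}\subset U}e_{ij}$ vanishes on every triple $U$, then $e=0$.*

**Proof.** Restrict to five elements that include $i$ and $j$. Let $\Sigma_r$ be the sum of $e(U)$ over the triples meeting $\{i,j\}$ in $r$ elements. Counting the occurrences of each pair gives $6e_{ij}=2\Sigma_2-\Sigma_1+2\Sigma_0$. ∎

**Lemma 3.** *Consider the unstopped model with $n\ge6$, and let $J=[n]-k$. The probabilities $\pi(S)$ with $S\subseteq J$ and $|S|\le3$ are rational functions of the rows $(\phi_{ji})_{j\in J,\,i\ne j}$. Their Jacobian in these variables is injective at some point.*

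**Proof.** For $i,j\in J$ we have $\pi_j=\sum_h\phi_{jh}$ and $\pi_{ij}=\phi_{ij}+\phi_{ji}$, while $\pi_k=1-\sum_{j\in J}\pi_j$. After $\{i,j\}$, item $h$ is chosen with weight proportional to $\phi_{ih}\phi_{jh}/\pi_h$. This proves the first claim.

Differentiate at $\phi_{ji}=a_ja_i/(1-a_j)$, where $\sum_ia_i=1$ and the $a_j$, $j\in J$, are distinct and small. Let $\psi$ be a direction in the kernel. Its rows sum to zero, and $\psi_{ij}=-\psi_{ji}$ for $i,j\in J$. Put $\mu_i=(1-a_i)/a_i$ and $V_{ij}=1-a_i-a_j$, so that
$$\pi_{ij}=\frac{a_ia_j(1+V_{ij})}{(1-a_i)(1-a_j)}.$$

Rescale the weights after $\{i,j\}$ by a constant so that at the base point they equal $a_h$, with total $V_{ij}$. The derivative of the weight of $h$ is $\mu_i\psi_{ih}+\mu_j\psi_{jh}$. Because the rows sum to zero, the derivative of the total is $-(\mu_i-\mu_j)\psi_{ij}$.

For a triple $U\subseteq J$, sum over its three pairs $\{i,j\}$, with $h$ the remaining element. The derivative of $\pi(U)$ is
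$$\sum\pi_{ij}\Big[\frac{\mu_i\psi_{ih}+\mu_j\psi_{jh}}{V_{ij}}+\frac{a_h(\mu_i-\mu_j)\psi_{ij}}{V_{ij}^2}\Big]=\sum a_h(a_i-a_j)\,c_{ij,h}\,\psi_{ij},$$
where collecting the terms in $\psi_{ij}$ gives
$$c_{ij,h}=\frac1{(1-a_h)V_{ih}V_{jh}}-\frac{1+V_{ij}}{(1-a_i)(1-a_j)V_{ij}^2}.$$

The symmetric array $e_{ij}=(a_i-a_j)\psi_{ij}/(a_ia_j)$ therefore satisfies $\sum c_{ij,h}e_{ij}=0$ on every triple. As the $a_j$, $j\in J$, tend to zero, every $c_{ij,h}$ tends to $-1$. The limiting system has full column rank by Lemma 2, so $e=0$ when these $a_j$ are small enough. Thus $\psi_{ij}=0$ within $J$, and the row sums give $\psi_{jk}=0$. ∎

**Lemma 4.** *Consider the MHN model.*

*(i) If $n\ge5$, the Jacobian of $(p(S))_{|S|\le3}$ is injective at some point.*

*(ii) If $n\ge6$ and $k\in[n]$, the Jacobian of $(p(S))_{k\notin S,\,|S|\le4}$ with respect to $a$ and the columns other than $k$ is injective at some point.*

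**Proof.** Let $J=[n]$ in case (i) and $J=[n]-k$ in case (ii), so that $|J|\ge5$. For a vector $v$, write $v(S)=\sum_{i\in S}v_i$.

**Linearization.** For $i,j\in J$ take $b_{ij}=1$ and $a_i=\varepsilon\alpha_i$, where the $\alpha_i>0$ are distinct and fixed. In case (ii), also take $b_{kj}=\beta\ge1$ for all $j\in J$. Write a tangent direction on $J$ as
$$\dot\theta_{ii}=\eta_i,\qquad\dot\theta_{ij}=\sigma_{ij}+\nu_{ij}/\varepsilon,$$
with $\sigma$ symmetric, $\nu$ antisymmetric, and both zero on the diagonal. In case (ii) put $\gamma_0=\dot a_k$ and $\gamma_j=a_k\dot\theta_{kj}$. In case (i) put $\gamma=0$. For positive parameters these are invertible changes of tangent coordinates.

Let $L_i(S)=\eta_i+\sum_{j\in S}(\sigma_{ij}+\nu_{ij}/\varepsilon)$ and $\omega_i(S)=a_ip(S-i)/p(S)$. Each family of sets in the lemma is closed under taking subsets. Differentiating (1) along a direction in the kernel therefore gives, for every $S$ in the family,
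$$\sum_{i\in S}\omega_i(S)L_i(S)-\varepsilon\sum_{i\in J\setminus S}\alpha_iL_i(S)=\beta^{|S|}\big(\gamma_0+\gamma(S)\big).\tag{10}$$

We show that (10) has only the zero solution for suitable parameters. Full column rank is an open condition. In case (ii) the coefficients are continuous at $a_k=0$, so we may first set $a_k=0$. In both cases we may then pass to the limit $\varepsilon\to0$, once we have checked that it exists.

**The limiting system.** Now $D(S)=1+\varepsilon(\alpha(J)-\alpha(S))$ for $S\subseteq J$. Let $m=|S|$. Summing over the $m!$ orders in which $S$ can be selected gives
$$p(S)=m!\prod_{i\in S}a_i\cdot\Big[1-\varepsilon(m+1)\Big(\alpha(J)-\frac{\alpha(S)}2\Big)+O(\varepsilon^2)\Big].$$
Consequently
$$\omega_i(S)=\frac{1+\varepsilon\alpha(J)-\varepsilon\alpha(S)/2}{m}-\frac{\varepsilon\alpha_i}2+O(\varepsilon^2).$$

The first term does not depend on $i$, and $\sum_{i,j\in S}\nu_{ij}=0$. The contribution of $\nu$ to the left side of (10) thus converges to
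$$-\frac12\sum_{i,j\in S}\alpha_i\nu_{ij}-\sum_{i\in J\setminus S,\ j\in S}\alpha_i\nu_{ij}=\sum_{\{i,j\}\subseteq S}e_{ij}-\xi(S),$$
where $e_{ij}=(\alpha_i-\alpha_j)\nu_{ij}/2$ and $\xi_j=\sum_{i\in J}\alpha_i\nu_{ij}$. The whole left side converges to
$$A(S)=\frac1m\Big(\eta(S)+2\sum_{\{i,j\}\subseteq S}\sigma_{ij}\Big)+\sum_{\{i,j\}\subseteq S}e_{ij}-\xi(S),\qquad A(\emptyset)=0.$$

**Sets of size at most three.** For a triple $U$, direct substitution gives
$$3A(U)-2\sum_{\{i,j\}\subset U}A(\{i,j\})+\sum_{i\in U}A(\{i\})=\sum_{\{i,j\}\subset U}e_{ij}.$$
Suppose $A$ vanishes on all sets of size at most three. Lemma 2 gives $e=0$, so $\nu=0$ and $\xi=0$. Singletons then give $\eta=0$, and pairs give $\sigma=0$. Hence the linear map $(\eta,\sigma,\nu)\mapsto(A(S))_{|S|\le3}$ is injective. This proves (i).

**Sets of size four.** In case (ii), the limiting equation at $S=\emptyset$ gives $\gamma_0=0$. The injectivity just proved gives $\|(\eta,\sigma,\nu)\|\le C_1\beta^3\|\gamma\|$. The equations with $|S|=4$ then imply
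$$\beta^4\max_{|S|=4}|\gamma(S)|\le C_2\beta^3\|\gamma\|,$$
where $C_1$ and $C_2$ do not depend on $\beta$.

Since $|J|\ge5$, a vector whose sums over all four-element sets vanish has equal entries, and is therefore zero. Thus $\max_{|S|=4}|\gamma(S)|\ge c\|\gamma\|$ for some $c>0$. Choosing $\beta>C_2/c$ forces $\gamma=0$, and then $(\eta,\sigma,\nu)=0$. Fixing this $\beta$, then a small $\varepsilon>0$, and then a small $a_k>0$ proves (ii). ∎

**Lemma 5.** *Let $k\notin S$ be unrelated to every event of $S$, and put $Y(U)=p(U)-(s_k/a_k)\,p(U+k)$. For every $U\subseteq S$ we have $D(U+k)=D(U)+s_k$ and*
$$(D(U)+s_k)\,Y(U)=\mathbf 1[U=\emptyset]+\sum_{i\in U}q_i(U-i)\,Y(U-i).$$

**Proof.** We have $q_k(U)=a_k$. Every event $i$ with $b_{ik}\ne1$ lies outside $S$ and has $q_i(U)=a_i$. Hence
$$D(U+k)-D(U)=-a_k+\sum_{i\ne k}a_i(b_{ik}-1)=s_k.$$
Since $b_{ik}=1$ for $i\in U$, equation (1) at $U+k$ reads
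$$(D(U)+s_k)\,p(U+k)=a_kp(U)+\sum_{i\in U}q_i(U-i)\,p(U-i+k).$$
Multiply this equation by $s_k/a_k$ and subtract it from (1) at $U$ to obtain the recursion. ∎
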